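# Tight Bounds on Parallel Pareto Optimization for Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

PPOSS is the parallel Pareto optimization method for selecting $k$ out of $n$ variables. For a monotone objective with submodularity ratio $\gamma$, it is known to reach the approximation ratio $1-e^{-\gamma}$ in $O(k^2n/N)$ expected iterations on $N=o(n)$ processors, in $O(k^2/i)$ on $n^i$ processors, and in $O(1)$ on $n^{3k-1}$ processors. In this paper, we determine how far these bounds can be improved, for large $k$. When $\gamma\ge 1/k$, $n\ge k^2$ and $N$ is polynomial in $n$, the worst case is $\Theta(kn/N+k^2)$, so linear speedup ends at about $n/k$ processors. For fixed $0<\epsilon<0.2$ and $n\ge k^{4/\epsilon}$, the bound $k^2/i$ is attained, by a non-submodular objective, whenever $1\le i\le(1-e^{-1/2}-\epsilon)k$. In contrast, $O(1/\epsilon)$ iterations suffice once $i\ge(1-e^{-1/2}+\epsilon)k$. We also analyze the asynchronous implementation. With atomic updates and $n$ equally fast processors, it can be faster than PPOSS by a factor of $\Omega(k)$.

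## 1 Introduction

Subset selection asks for at most $k$ of $n$ variables that maximize an objective $f$. For monotone $f$ with submodularity ratio $\gamma$, the greedy algorithm achieves the ratio $1-e^{-\gamma}$ [Das and Kempe, 2011]. Pareto optimization obtains the same guarantee by evolving an archive of solutions of different sizes [Friedrich and Neumann, 2015; Qian *et al.*, 2015].

Qian *et al.* [2016] introduced its parallel version, PPOSS, which mutates one archived solution on $N$ processors in each iteration. Their Theorem 1 bounds the expected number of iterations needed for this guarantee by $2ek^2n/N$ for $N=o(n)$, by $O(k^2/i)$ for $N=\Omega(n^i)$ with $1\le i\le k$, and by $O(1)$ for $N=\Omega(n^{\min\{3k-1,n\}})$. They gave no lower bound, and left the analysis of the asynchronous implementation open.

Later work follows two directions. One changes the algorithm, by biasing the parent selection [Crawford, 2021; Neumann and Witt, 2023] or by using other parallel methods [Balkanski *et al.*, 2019]. The other refines the analysis. The closest result is due to Crawford [2021]: after $O(kn\log(1/\epsilon))$ sequential iterations, the *expected value* is at least $(1-\epsilon)(1-e^{-\gamma})$ times the optimum. This does not bound the time to reach $1-e^{-\gamma}$ itself, because the mean may be carried by a few lucky runs. Lower bounds for such algorithms are scarce, since the archive size is hard to control [Doerr *et al.*, 2025], and we know of none for PPOSS.

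In this paper, we analyze PPOSS without modifying it. Let $\beta=1-e^{-1/2}\approx0.393$, fix $0<\epsilon<0.2$, and let $k$ be large. We prove the following.

(1) For $\gamma\ge1/k$, $O(kn/N+k^2)$ expected iterations suffice. For $n\ge k^2$ and polynomial $N$ this is tight, even on sparse regression with uncorrelated variables.

(2) For $n\ge k^{4/\epsilon}$ and $N=n^i$ with $1\le i\le(\beta-\epsilon)k$, some objective with $\gamma=\Omega(\epsilon/\log(2i))$ requires $\Omega(k^2/i)$ iterations.

(3) For $N\ge n^{(\beta+\epsilon)k}$, $O(1/\epsilon)$ iterations suffice on every monotone objective. Thus, for large $n$, the worst case drops from order $k$ to a constant at the exponent $\beta k$.

(4) For $\gamma\ge1/k$, the asynchronous implementation with atomic updates and delays at most $D$ needs $O(kn+kD)$ evaluations in expectation.

Section 2 describes the problem and the method, Section 3 proves the bounds, and Section 4 concludes.

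## 2 Subset Selection

Let $|V|=n\ge k\ge2$, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. Write $OPT=\max_{|S|\le k}f(S)$, $S+v=S\cup\{v\}$ and $x_+=\max\{x,0\}$.

**Definition 1** (Submodularity Ratio [Das and Kempe, 2011])**.** *The ratio $\gamma$ is the largest number in $[0,1]$ such that, for all disjoint $S,U$ with $|S|<k$ and $|U|\le k$,*
$$\sum_{v\in U}\big(f(S+v)-f(S)\big)\ge\gamma\big(f(S\cup U)-f(S)\big).$$

This is the quantity $\gamma_{\min}$ of Qian *et al.* [2016]. We assume $\gamma>0$ and $OPT>0$. A *target* is a set $S$ with $|S|\le k$ and $f(S)\ge(1-e^{-\gamma})OPT$. Let $O$ be an optimal solution, padded to size $k$. For $|S|<k$, Definition 1 and monotonicity give
$$\sum_{o\in O\setminus S}\big(f(S+o)-f(S)\big)\ge\gamma\,(OPT-f(S)).\tag{1}$$

### 2.1 The PPOSS Method

Let $f_1(S)=f(S)$ if $0<|S|<2k$, and $f_1(S)=-\infty$ otherwise. A set $S$ *weakly dominates* $S'$ if $f_1(S)\ge f_1(S')$ and $|S|\le|S'|$. It *dominates* $S'$ if, in addition, one inequality is strict. PPOSS starts with the archive $P=\{\emptyset\}$ and repeats three steps.

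1. Draw a parent uniformly from $P$.
2. Create $N$ independent offspring, each by flipping every bit of the parent with probability $1/n$.
3. Process the offspring in turn. An offspring not dominated by any member of $P$ replaces all members that it weakly dominates and joins $P$.

Let $T$ be the number of iterations until a target is generated. From then on, the best feasible member of $P$ is a target.

The archive always contains $\emptyset$. Its members have distinct sizes, so $|P|\le2k$, and its nonempty members have distinct values. Every processed set remains weakly dominated by some member.

An offspring flips exactly a prescribed set of $u\ge1$ bits with probability at least $n^{-u}/e$. It flips at least $u$ bits of a given set $W$ with probability at most $(|W|/n)^u$.

We also use additive drift [He and Yao, 2001]. If a bounded process gains at least (at most) $\delta>0$ in expectation per step until a stopping time, then the mean of that time is at most (at least) the expected total gain divided by $\delta$.

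## 3 Tight Bounds for PPOSS

### 3.1 A Factor of $k$ Can Be Saved

Adding a random variable of $O$ is, on average, as good as the greedy bound requires. This idea is due to Mirzasoleiman *et al.* [2015] and Crawford [2021]. The difficulty is that the average may come from rare large gains. We handle it with a potential for the whole archive, whose main part is a weighted hypervolume [Zitzler *et al.*, 2007].

Let $b=k+\gamma/\ln(1-\gamma/k)$. Since $-\ln(1-x)\ge x+x^2/2$, we have $\gamma/3\le b<k$. For $|S|\le k$, define the *level*
$$\lambda(S)=\min\Big\{2k,\ b+\frac{\ln(1-f(S)/OPT)}{\ln(1-\gamma/k)}\Big\},$$
which is $2k$ if $f(S)=OPT$. Then $S$ is a target exactly when $\lambda(S)\ge k$. If $|S|<k$ and $S$ is not a target, then
$$\frac1k\sum_{o\in O}\big(\lambda(S+o)-\lambda(S)\big)\ge1.\tag{2}$$
Indeed, all terms are nonnegative. If some $\lambda(S+o)$ equals $2k$, that term alone suffices. Otherwise, Eq. (2) follows from Eq. (1) and Jensen's inequality.

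Let $\theta=(\ln k)/k$, so that $e^\theta<3/2$. Define
$$h_j(x)=(x-j)_+^2e^{\theta x},\qquad w_j=h_j-h_{j+1}.$$
Thus $w_j(x)=\varphi(x-j)e^{\theta x}$, where $\varphi(u)$ equals $0$, $u^2$ and $2u-1$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively. Each $w_j$ is nonnegative, nondecreasing, convex and differentiable. Moreover, $\sum_{j\ge s}w_j=h_s$ and $w_{j+1}(x+1)=e^\theta w_j(x)$.

For a family $G\ni\emptyset$ of sets of size at most $k$, let $\Lambda_j(G)$ be the largest level of a member of size at most $j$. Put
$$Z(G)=\sum_{j=0}^kw_j(\Lambda_j(G)),\qquad M(G)=\max_{S\in G}h_{|S|}(\lambda(S)),\qquad\Psi=\ln Z+\ln M.$$
Both $Z$ and $M$ are nondecreasing in $G$ and lie in $[b^2,4k^4]$. Hence each of their logarithms varies by at most $\Delta=2\ln(6k^2/\gamma)$. If $G$ contains no target, then $M(G)\le Z(G)$.

The next lemma shows that single additions always raise $\Psi$ by a substantial total amount.

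**Lemma 1.** *Let $\emptyset\in P\subseteq G$, where $G$ is such a family without a target, and suppose that $Z(P)\ge(1-\theta/8)Z(G)$. Then*
$$\sum_{S\in P,\,|S|<k}\ \sum_{o\in O}\big(\Psi(G\cup\{S+o\})-\Psi(G)\big)\ge\frac{\ln k}{18}.$$

*Proof.* Write $Z=Z(G)$, $M=M(G)$, $a_j=w_j(\Lambda_j(P))$ and $\bar a_j=w_j(\Lambda_j(G))$. Let $\Gamma=\max\{\theta Z,\max_ja_j\}$. Note that $a_k=0$ and $M\le\Gamma/\theta$.

For a pair $(S,o)$, let $y=\lambda(S+o)-\lambda(S)$ and $r=h_{|S|+1}(\lambda(S+o))/M$. Call the pair *large* if $r>3$. A large pair has $y>1$, since $y\le1$ implies $r\le e^\theta$. It also raises $\ln M$ by at least $\ln r$. We may therefore assume that
$$\sum_{\text{large}}\ln r<\frac{\ln k}{18}.\tag{3}$$

Put $\tilde y=1$ for large pairs and $\tilde y=y$ for the others. Assign each $j\in\{0,\dots,k-1\}$ to one member of $P$ of size at most $j$ that attains $\Lambda_j(P)$. Let $I_S$ be the set of indices assigned to $S$. Adding $S+o$ to $G$ raises $Z$ by at least
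$$c(S,o)=\sum_{j\in I_S}\big(w_{j+1}(\lambda(S)+\tilde y)-\bar a_{j+1}\big)_+ .$$
We have $c(S,o)\le h_{|S|+1}(\lambda(S)+\tilde y)\le3M\le3Z$. Thus $\ln Z$ rises by at least $c(S,o)/(3Z)$.

By Eq. (2), the mean of $\tilde y$ over $o\in O$ is at least $1-\delta_S$, where $\delta_S$ is $1/k$ times the sum of $y-1$ over the large pairs of $S$. Apply Jensen's inequality to each term of $c(S,o)$, and use
$$w_{j+1}(\lambda(S)+1-\delta_S)\ge e^\theta\big(a_j-\delta_Sw_j'(\lambda(S))\big)\qquad(j\in I_S).$$
Summing over $S$ gives
$$\frac1k\sum_{S,o}c(S,o)\ge\sum_{j<k}(e^\theta a_j-a_{j+1})_+-\big(Z-Z(P)\big)-\frac{e^\theta}k\sum_{\text{large}}(y-1)\,h'_{|S|}(\lambda(S)).\tag{4}$$
The first sum on the right is at least $\theta Z(P)$. By telescoping to $a_k=0$, it is also at least $\max_ja_j$. Hence it is at least $7\Gamma/8$. The second term, $Z-Z(P)$, is at most $\Gamma/8$.

We next show that every large pair satisfies
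$$(y-1)\,h'_{|S|}(\lambda(S))\le\frac{3\Gamma}{\theta}\ln r.\tag{5}$$
Let $d=y-1$, $B=\lambda(S)-|S|$ and $F=e^{\theta\lambda(S)}$. If $B\le0$, the left side vanishes. Otherwise it equals $\theta dB^2F+2dBF$, and we have
$$B^2F\le M,\qquad(B+d)^2F\le rMe^{-\theta d}.$$
It suffices to bound both $\theta dB^2F$ and $dBF$ by $(\Gamma/\theta)\ln r$. Recall that $\ln r>1$.

- Suppose $\theta d>\ln r$. Then $dBF\le M$. Since $xe^{-x}$ decreases for $x\ge1$, also $\theta dB^2F\le rM\theta de^{-\theta d}\le M\ln r$.
- Suppose $\theta d\le\ln r$. Then $\theta dB^2F\le M\ln r$. If $B\ge1$, then $BF\le a_{|S|}\le\Gamma$, so $dBF\le(\Gamma/\theta)\ln r$. If $B<1$, then $B^2F\le a_{|S|}\le\Gamma$ and $d^2F\le r\Gamma/\theta$. Hence $dBF\le(\Gamma/\theta)\sqrt{r\theta}\le\Gamma/\theta$, because $r<k^{1/18}$ by Eq. (3).

This proves Eq. (5). By Eq. (3), the last term of Eq. (4) is then at most $\frac32\cdot\frac3{18}\Gamma=\Gamma/4$. Therefore $\sum c(S,o)\ge k\Gamma/2\ge(Z\ln k)/2$, and the increases of $\ln Z$ sum to at least $(\ln k)/6$. □

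**Theorem 1.** *For every monotone $f$ with $\gamma>0$ and every $N\ge1$,*
$$\mathbb E[T]\le144\Big(\frac{ekn}N+k^2\Big)\log_k\frac{6k^2}\gamma .$$
*In particular, $\mathbb E[T]=O(kn/N+k^2)$ if $\gamma\ge1/k$.*

*Proof.* Let $G$ consist of $\emptyset$ and all offspring of size at most $k$ generated so far. Apply Lemma 1 to the archived sets of size at most $k$, which have the same $Z$-value as $G$.

Let $\rho$ be the probability that some offspring flips exactly one bit and that this bit lies in $O$. Then $\rho\ge1-(1-k/(en))^N$, so $1/\rho\le1+en/(kN)$. In the first such offspring, the flipped bit is uniform on $O$. Each pair $(S,o)$ therefore occurs in this way with probability at least $\rho/(2k^2)$. Pairs with $o\in S$ contribute nothing in Lemma 1.

Thus $\Psi$ gains at least $\rho\ln k/(36k^2)$ in expectation per iteration until time $T$. Its total gain is at most $2\Delta$, and the bound follows. □

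### 3.2 Linear Speedup Ends at $n/k$ Processors

Consider $f(S)=|S\cap O|/k$, for which $\gamma=1$. This is the $R^2$ objective of sparse regression when the variables are uncorrelated with unit variance and the response is the normalized sum of those in $O$.

To control the archive size, we compare two measures of progress in which this size cancels. Doerr *et al.* [2025] use a related comparison.

**Theorem 2.** *Let $k$ be sufficiently large, $n\ge k^2$ and $i=\max\{1,\lfloor\log_nN\rfloor\}$. On $f(S)=|S\cap O|/k$,*
$$\mathbb E[T]=\Omega(kn/N+k^2/i^2).$$

*Proof.* Let $\mu=i^2\min\{1,Nk/n\}$. Then $k^2/\mu\ge\frac12(kn/N+k^2/i^2)$, so we show $\mathbb E[T]=\Omega(k^2/\mu)$. Let $\delta\le1/4$ be an absolute constant, chosen below. If $i>\delta k$, the claim follows from $T\ge1$. Assume $i\le\delta k$.

Let $Y$ be the largest number of bits of $O$ flipped by one offspring in an iteration. It is independent of the parent, and
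$$\Pr[Y\ge y]\le N(k/n)^y\le n^{i+1-y/2}.$$
The two bounds give $\mathbb E[Y^2]=O(Nk/n)$ and $\mathbb E[Y^2]=O(i^2)$, respectively. Hence $\mathbb E[Y^2]=O(\mu)$.

Let $H=\max_{S\in P}|S\cap O|$. At most two members share a value of $|S\cap O|$. The expected increase of $H$ is therefore at most
$$\frac2{|P|}\sum_{a\ge0}\mathbb E(Y-a)_+\le\frac{2\,\mathbb E[Y^2]}{|P|}\le\frac{C_1\mu}{|P|}$$
for an absolute constant $C_1$.

Let $X$ be the largest $x$ such that $P$ contains a subset of $O$ of each size $0,\dots,x$. A subset of $O$ can be replaced only by another of the same size. Thus $X$ never decreases, and $|P|>X$.

Suppose the parent is a subset of $O$ of size $x\le\delta k$. For $1\le u\le i$, the probability that no offspring is a subset of $O$ of size $x+u$ is at most $\exp(-Nk/(2en^u))$. So all these $i$ sizes are produced with probability at least $c\mu/i^2$, for an absolute constant $c>0$. If $i\ge2$, this probability is at least $3/4$.

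When $i-1\le X\le\delta k$, such a success from the parent of size $X-a$, with $0\le a<i$, raises $X$ by at least $i-a$. Hence $\min\{X,2\delta k\}$ gains at least $c\mu/(2|P|)$ in expectation. Let $C_2=2C_1/c$ and
$$\Phi=H-C_2\min\{X,2\delta k\}.$$
The expected gain of $\Phi$ is at most $0$ when $i-1\le X\le\delta k$. It is at most $C_1\mu/(\delta k)$ when $X>\delta k$.

With probability at least $1/2$, the run reaches a state with $X\ge i-1$ and $H\le4i$. For $i=1$, the initial state qualifies. For $i\ge2$, the first iteration gives $X\ge i$ with probability at least $3/4$, while $\Pr[Y\ge2i+4]\le1/n$.

In such a state $\Phi\le4\delta k$, whereas at time $T$ we have $\Phi\ge k/2-2C_2\delta k$. For $\delta=1/(16+8C_2)$, the difference is at least $k/4$. Additive drift gives $\mathbb E[T]\ge\delta k^2/(8C_1\mu)$. □

Theorems 1 and 2 match when $N\le n^c$ for a fixed $c$. In the worst case, going from $n/k$ to $n^c$ processors thus gains only a constant factor. Note also that the greedy algorithm needs $k$ rounds on $n$ processors. To match this on the instance above, PPOSS needs $n^{\Omega(\sqrt k)}$ processors.

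### 3.3 The Bound $k^2/i$ Is Tight

Theorem 2 leaves room for a speedup of $i^2$. The reason is that one iteration can create about $i$ useful parents, each able to advance by about $i$ variables. We now construct an objective on which only one parent is ever useful. Its building block resembles the hard function of Harshaw *et al.* [2019].

For an integer $p\ge1$ and $0<\alpha<1$, let $g_{p,\alpha}(p)=1$ and
$$g_{p,\alpha}(x)=1-\prod_{u=0}^{x-1}\Big(1-\frac\alpha{p-u}\Big)\qquad(0\le x<p).$$

**Lemma 2.** *The function $g=g_{p,\alpha}$ is increasing, convex and superadditive. For $x<p$ and $x+u\le p$,*
$$u\,\big(g(x+1)-g(x)\big)\ge\alpha\big(g(x+u)-g(x)\big),\tag{6}$$
$$\frac{\alpha x}p\le g(x)\le\alpha\min\Big\{\ln\frac p{p-x},\ \frac xp\ln(ep)\Big\}.\tag{7}$$

*Proof.* We have $g(x+1)-g(x)\ge\alpha(1-g(x))/(p-x)$, with equality for $x\le p-2$. Consecutive values of the right side have ratio $(p-x-\alpha)/(p-x-1)\ge1$. So $g$ is convex, and it is superadditive because $g(0)=0$.

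Convexity gives $g(x+u)-g(x)\le u(1-g(x))/(p-x)$, which implies Eq. (6). It also gives the lower bound in Eq. (7). The upper bounds follow from $g(x)\le\alpha\sum_{u<x}1/(p-u)$. □

**Theorem 3.** *Fix $0<\epsilon<0.2$, let $k$ be sufficiently large in terms of $\epsilon$, and let $n\ge k^{4/\epsilon}$. If $N=n^i$ for a real $i$ with $1\le i\le(\beta-\epsilon)k$, then there is a monotone $f$ with $\gamma=\Omega(\epsilon/\log(2i))$ on which $\mathbb E[T]=\Omega(k^2/i)$.*

*Proof.* We first define the instance. Let $\eta=\epsilon/2$ and $\ell=\lfloor i+1/3\rfloor$, so that $n^{\ell-1/3}\le N<n^{\ell+2/3}$. Put
$$\alpha=\frac\eta{60\ln(e\ell)},\qquad\psi=g_{k,\alpha},\qquad\chi=g_{\ell,2\alpha},$$
$$L=\lceil(1+\eta)(\ell+1)\rceil,\qquad R=2(1+\eta)\psi(L).$$
Then $\ell<L\le3\ell$ and $L\le(\beta-\eta)k$. By Eq. (7), $\psi(L)\le\alpha(1/2-\eta)$. The increments of $\psi$ on $[0,k/2]$ lie between $\alpha/k$ and $2\alpha/k$. It follows that
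$$R<\alpha(1-\eta)<1-e^{-\alpha},\qquad\frac{2(1+\eta)\alpha\ell}k<R\le\frac{15\alpha\ell}k.\tag{8}$$
For $x<\ell$, Eqs. (7) and (8) give
$$\chi(x)\le\frac14,\qquad R\chi(x)\le\frac\eta2\cdot\frac{\alpha x}k.\tag{9}$$

Choose the following pairwise disjoint sets:

- a set $Q$ of size $k$;
- *blocks* $A_1,\dots,A_m$ of size $\ell$, where $m=2k\lceil n^\ell/N\rceil$;
- *decoy sets* $B_0,\dots,B_k$ of size $\ell-1$.

Their union $W$ satisfies $|W|\le mk\le4k^2n^{1/3}\le\sqrt n$, as $n\ge k^{20}$. Let $B_t=\emptyset$ for $t>k$, and let $t(S)$ be the number of blocks contained in $S$. Define
$$f(S)=\psi(|S\cap Q|)+R\sum_{s=1}^m\chi(|S\cap A_s|)+(1+\eta)\,\psi(|S\cap B_{t(S)}|).$$
The decoy term lies in $[0,R/2]$. Decoys are slightly more valuable than variables of $Q$, but they lose their value when another block is completed.

*Monotonicity and ratio.* A variable that completes a block gains at least $3R/4-R/2=R/4$. Any other variable leaves $t(S)$ unchanged. Thus $f$ is monotone.

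Now let $S$ and $U$ be disjoint. For $Q$, and for each block not contained in $S\cup U$, Eq. (6) shows that the individual gains of its variables in $U$ sum to at least $\alpha$ times the increase of its term. If $U$ completes no block, the same holds for the decoy term.

Consider a block that $U$ completes. If $S$ misses one of its variables, that variable gains at least $R/4\ge3\alpha R/2$. If $S$ misses more, their gains sum to at least $2\alpha\cdot3R/4=3\alpha R/2$, by Eqs. (6) and (9). This covers $\alpha$ times the increase of both the block's term and the decoy term.

Hence $\gamma\ge\alpha$. Since $OPT\ge f(Q)=1$, every target has value at least $1-e^{-\alpha}$.

*The best sets of each size.* Let $j=t\ell+u\le k/2$ with $0\le u<\ell$. Call a set of size $j$ *clean* if it consists of $t$ blocks and $u$ variables of $B_t$. Its value $tR+(1+\eta)\psi(u)$ is strictly increasing in $j$.

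Every other set $S$ of size $j$ has a smaller value. To see this, let $t'=t(S)\le t$ and $q=j-t'\ell$. By Eqs. (7) and (9) and superadditivity,
$$f(S)\le t'R+(1+\eta)\psi(q),$$
with equality only if all $q$ remaining variables lie in $B_{t'}$. If $t'<t$, then Eq. (8) gives $(1+\eta)(\psi(q)-\psi(u))<(t-t')R$. Thus a clean set is never dominated, and it can be replaced only by a clean set of the same size.

*The run of PPOSS.* Let $t^*$ be the largest integer with $t^*R<1-e^{-\alpha}$. By Eq. (8), $t^*\ge1$ and $t^*\ell<k/2$. Also $2t^*\ge t^*+1\ge k/(30\ell)$.

For $t\le t^*$, say that the run is in *state $t$* if the archive consists of one clean set of each size $0,\dots,t\ell$. It starts in state $0$. Call an iteration in state $t$ *regular* if:

(a) every offspring flips fewer than $L$ bits of $Q$ and at most $2\ell+1$ bits of $W$;

(b) no offspring flips all bits of a block together with a further bit of $W$;

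(c) if $t<t^*$ and the parent has size $t\ell$, then the offspring include clean sets of all sizes $t\ell+1,\dots,(t+1)\ell$.

Since $k\le n^{\eta/2}$, condition (a) fails with probability at most $N(k/n)^L+Nn^{-\ell-1}\le2n^{-1/3}$. Condition (b) fails with probability at most $Nm|W|n^{-\ell-1}\le16k^3n^{-1/3}$.

For (c), each size below $(t+1)\ell$ is missed with probability at most $\exp(-n^{2/3}/e)$. At least $kn^\ell/N$ blocks are unused, so the last size is missed with probability at most $e^{-k/e}$. Altogether, an iteration is irregular with probability at most $k^{-2}$.

In a regular iteration whose parent contains $t'$ blocks, every offspring has value at most $(t'+1)R$. If the offspring contains a new block, then (b) shows that its value is exactly $(t'+1)R$. Otherwise, by (a) and Eq. (9), its union with the parent has value at most
$$t'R+\psi(L)+\frac\eta2\cdot\frac{(2\ell+1)\alpha}k+(1+\eta)\psi(L)\le(t'+1)R.$$

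Consider a regular iteration in state $t$. If the parent has size less than $t\ell$, then all offspring have value at most $tR$. Those of size greater than $t\ell$ are dominated, so the state remains $t$. If the parent has size $t\ell$ and $t<t^*$, then (c) and the same bound show that the next state is $t+1$. In neither case is a target generated.

Give state $t$ the potential $\sum_{s=t}^{t^*}(s\ell+1)\le k^2$. Set the potential to zero after an irregular iteration, or once the largest member is drawn in state $t^*$. The largest member is drawn with probability $1/(t\ell+1)$, so the expected decrease per iteration is at most $1+k^2\cdot k^{-2}=2$. The potential is zero by time $T$. Therefore
$$\mathbb E[T]\ge\frac{\ell\,(t^*)^2}4=\Omega(k^2/\ell)=\Omega(k^2/i).\qquad\square$$

### 3.4 A Sharp Threshold for Constant Time

At $i=(\beta-\epsilon)k$, Theorem 3 still gives $\Omega(k)$ iterations. Just above $\beta k$, two jumps suffice to reach a target, and a constant fraction of the archive can make the second one.

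**Theorem 4.** *Fix $0<\epsilon<0.2$ and let $k$ be sufficiently large in terms of $\epsilon$. If $N\ge n^{(\beta+\epsilon)k}$, then $\mathbb E[T]=O(1/\epsilon)$ for every monotone $f$.*

*Proof.* Let $p=\lceil\beta(k+1)\rceil$ and $q=\lfloor(\beta+\epsilon)k\rfloor-1$. Then $p+q\le k$ and $q-p\ge\epsilon k/2$. A given set at distance between $1$ and $q$ from the parent is generated with probability at least $1-e^{-n/e}$.

Take any $S$ with $|S|\le k-p$, and repeatedly add the best variable of $O$. After $u$ additions, at most $k-u$ variables of $O$ are missing. By Eq. (1), the next addition multiplies the gap $OPT-f$ by at most $1-\gamma/(k-u)$. Since
$$\sum_{u<p}\frac1{k-u}\ge\ln\frac{k+1}{k+1-p}\ge\frac12,$$
at most $p$ additions multiply the gap by at most $e^{-\gamma/2}$.

When the parent is $\emptyset$, the offspring include a best set of every size $1,\dots,q$, except with probability $ke^{-n/e}$. The first parent is $\emptyset$, and each later parent is $\emptyset$ with probability at least $1/(2k)$. This event therefore occurs after $1+O(k^2e^{-n/e})=O(1)$ expected iterations.

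If no target has been found by then, Eq. (1) shows that the best values for sizes $0,\dots,q$ are strictly increasing. Hence the archive keeps a best set of each of these sizes forever.

Each such set of size between $p$ and $q$ has gap at most $e^{-\gamma/2}OPT$. It is thus within $p$ additions of a target. Every further iteration succeeds with probability at least $(\epsilon/4)(1-e^{-n/e})$, which proves the claim. □

### 3.5 Asynchrony Extends the Linear Speedup

In the asynchronous implementation, each processor draws its own parent from the shared archive and creates one offspring at a time. We use a bounded-delay model, as is common for asynchronous methods [Recht *et al.*, 2011].

Number the offspring in the order in which their parents are drawn. We assume that archive updates are atomic, and that offspring $t$ is processed before the parent of offspring $t+D$ is drawn. Subject to this, the schedule may depend arbitrarily on the past.

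**Theorem 5.** *In this model, for every monotone $f$ with $\gamma>0$, the expected number of offspring until a target is generated is*
$$O\big(k(n+D)\log_k(6k^2/\gamma)\big).$$

*Proof.* Let $G_t$ consist of $\emptyset$ and those of the first $t$ offspring that have size at most $k$. Put $G_t=G_0$ for $t<0$. Let $P_t$ consist of the archived sets of size at most $k$ when parent $t+1$ is drawn. Then $P_t\subseteq G_t$ and $Z(P_t)\ge Z(G_{t-D})$.

Call $t$ *stale* if $Z(P_t)<(1-\theta/8)Z(G_t)$. In that case, $\ln Z(G_t)-\ln Z(G_{t-D})>\theta/8$. These differences are nonnegative and sum to at most $D\Delta$ over all $t$. So at most $8D\Delta/\theta$ indices are stale.

At any other index before a target is generated, Lemma 1 applies, and each pair $(S,o)$ occurs with probability at least $1/(2ekn)$. Thus $\Psi(G_t)$ gains at least $\ln k/(36ekn)$ in expectation. The expected number of such indices is at most $72ekn\Delta/\ln k$. Adding the two counts proves the theorem. □

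If all evaluations take unit time and update costs are ignored, then $D=N$. For $\gamma\ge1/k$, the expected time is then $O(kn/N+k)$. On the instance of Theorem 2 with $N=n$, this is $O(k)$, whereas PPOSS needs $\Omega(k^2)$. The gain comes from drawing the parents independently.

## 4 Conclusion

In this paper, we determine the worst-case number of iterations of PPOSS over monotone objectives with $\gamma\ge1/k$. Fix $0<\epsilon<0.2$, let $k$ be large and $n\ge k^{4/\epsilon}$, and write $i=\max\{1,\log_nN\}$. Together with the $O(k^2/i)$ bound of Qian *et al.* [2016], our results show that this worst case is

$$\Theta\Big(\frac{kn}N+\frac{k^2}i\Big)\ \text{ if } i\le(\beta-\epsilon)k,\qquad O(1/\epsilon)\ \text{ if } i\ge(\beta+\epsilon)k.$$

The objective in Theorem 3 is not submodular. For submodular objectives and superpolynomial $N$, the worst case lies between $k^2/i^2$ and $k^2/i$, and its exact order remains open. It is also open whether the dependence on very small $\gamma$ in Theorem 1 is necessary.
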